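# Sharp resolution limits for spectrotemporal decomposition under Gaussian scale mixture priors

Claude

*Autonomous unpublished manuscript*

Oscillations whose amplitudes fluctuate have broadened spectral lines, and filtering cannot pull apart lines that overlap. Ba, Babadi, Purdon, and Brown suggested, on the evidence of examples, that Gaussian scale mixture priors on the amplitude increments overcome this form of the uncertainty principle. We determine when this is possible, and by how much, in a continuous-time model. A fixed number of independent damped oscillators, with known frequencies inside one linewidth, are observed through their complex-valued sum in white noise. Each is driven by Brownian motion run on a random clock with a common Laplace exponent $\psi$. When the frequency gaps are comparable, we prove that the oscillators can be separated consistently if and only if the gap is much larger than $\sqrt{\psi(u)/u}$, where $u\psi(u)$ is the signal-to-noise ratio. This threshold does not involve the number of oscillators, and a causal algorithm based on medians attains it. It tends to zero with the noise exactly when the input has no Brownian component. For $\alpha$-stable inputs, $0<\alpha<2$, we find the optimal error in probability, up to constant factors, for every arrangement of the frequencies within the linewidth. The error obeys one law for two oscillators and a second law for any fixed number greater than two.

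uncertainty principle | source separation | super-resolution | Lévy processes | state-space models

Many recordings are modeled as sums of a few oscillations with changing amplitudes, and a basic goal is to recover each oscillation from the sum. An amplitude that changes over a time $\Delta t$ spreads its oscillation over a band of width about $1/\Delta t$ (1). Analyses of synchrosqueezing and of the empirical mode decomposition accordingly rely on frequency separation (2, 3).

Spectrotemporal pursuit (4) places heavy-tailed priors from the Gaussian scale mixture (GSM) family on the amplitude increments. Its authors observed sharp resolution in time and frequency together, and proposed that such structure can defeat the classical limit. Their theory concerns the convergence of an algorithm and its representation as a filter bank. It leaves three questions open. First, which priors make overlapping oscillations separable at all? Second, how close may the frequencies be at a given signal-to-noise ratio (SNR)? Third, does the answer deteriorate with the number of oscillations, as it does in the super-resolution of constant amplitudes (5, 6)?

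We answer these questions for amplitudes driven by GSM Lévy processes, a class of the sparse processes studied in refs. 7–9. The lower bounds apply to every estimator, even with an infinite record, and are matched by constructions. The results concern the model. They do not assert that the maximum a posteriori estimate of ref. 4 is optimal.

## Significance

The time–frequency uncertainty principle is often treated as a barrier that no signal quality can remove. In the model studied here, with known and comparably spaced frequencies inside one linewidth, this is correct precisely when the amplitudes have a Brownian component. For amplitudes that move by jumps, the barrier is replaced by an explicit function of the SNR, whose order is the same for any fixed number of oscillations.

## Toy Example

Suppose that one of two damped oscillators receives a single kick $J$ at time $\tau$, so that

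$$x(t)=Je^{(-1+i\omega_k)(t-\tau)},\qquad t\ge\tau. \qquad [1]$$

At time $\tau$ the signal jumps by $J$, and the drift $x'+x$ jumps by $i\omega_kJ$. The ratio of the two jumps identifies the frequency without waiting for a single beat.

For many GSM priors, however, every interval contains infinitely many kicks. Heuristically, the drift can be read between kicks that are large enough to detect, while the undetectable kicks blur it like white noise. The theory below identifies the level of that noise and its consequences.

## Theory: Limits of Spectrotemporal Resolution

**The State-Space Model.** Let $S$ be a subordinator, that is, a nondecreasing process with stationary independent increments (10), with $\mathbb Ee^{-vS(t)}=e^{-t\psi(v)}$. We assume that $\psi\not\equiv0$ and $\int_0^1\psi(v)\,dv/v<\infty$. A standard circular complex Brownian motion run on the clock $S$ is said to have *exponent* $\psi$. Its increments are GSMs, and exponents add when independent processes are added.

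Let $L_1,\dots,L_s$, $s\ge2$, be independent two-sided processes with exponent $\psi$. Put $\lambda_k=-1+i\omega_k$ and $e_k(t)=e^{\lambda_kt}1_{t\ge0}$. We observe

$$dY=x\,dt+\sigma\,dW,\qquad x=\sum_{k=1}^sz_k,\qquad z_k(t)=\int e_k(t-r)\,dL_k(r), \qquad [2]$$

for $t\in\mathbb R$, where $W$ is an independent complex Brownian motion and $0<\sigma\le1$. This is a stationary, damped, continuous-time form of the model of ref. 4; see ref. 11 for Gaussian oscillator models. The unit of time is the coherence time, so each line has width of order one. We write $\mathrm{SNR}=\sigma^{-2}$.

Let $\Delta$ be the smallest and $\Omega$ the largest distance between two frequencies. Throughout, $0<\Delta\le\Omega\le1$, so all lines overlap. Demodulation lets us shift the frequencies by a common amount. By circular symmetry, the law of the process $|z_k|$ does not depend on $\omega_k$.

An estimator may use the parameters and the whole record. By stationarity we estimate at time 0, and we define

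$$\mathcal E=\inf_{\hat z}\ \mathbb E\min\Big\{1,\ \max_k|\hat z_k-z_k(0)|\Big\}. \qquad [3]$$

Positive constants $c,C$ depend only on $s$ and $\psi$ and may change from line to line.

**The Resolution Law.** Define $u$ and $\Delta_*$ by

$$u\,\psi(u)=\mathrm{SNR},\qquad \Delta_*=\sqrt{\psi(u)/u}. \qquad [4]$$

Informally, $u^{-1/2}$ is the size of the smallest detectable kick, and $\delta=\min\{1,1/\psi(u)\}$ is the waiting time for one. Because $\sigma\le1$,

$$c\le\delta\psi(u)\le1,\qquad \delta u\asymp\delta^2/\sigma^2\asymp\Delta_*^{-2}. \qquad [5]$$

Theorem 1 states that, for fixed $s$ and $\psi$ and bounded $\Omega/\Delta$,

$$\mathcal E\to0\quad\text{if and only if}\quad\Delta/\Delta_*\to\infty. \qquad [6]$$

As $u\to\infty$, the ratio $\psi(u)/u$ decreases to the drift coefficient of $S$. Hence $\Delta_*\to0$ at high SNR exactly when $L_k$ has no Brownian component.

| Input | $\psi(v)$ for large $v$ | Order of $\Delta_*$ at high SNR |
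|---|---|---|
| With a Brownian component | $\asymp v$ | $1$ |
| $\alpha$-stable | $v^{\alpha/2}$ | $\mathrm{SNR}^{-(2-\alpha)/(4+2\alpha)}$ |
| Hyperbolic (12) | $\asymp\sqrt v$ | $\mathrm{SNR}^{-1/6}$ |
| Laplace | $\asymp\log v$ | $\mathrm{SNR}^{-1/2}\log\mathrm{SNR}$ |
| Compound Poisson | $\asymp1$ | $\mathrm{SNR}^{-1/2}$ |

**Optimal Error for Stable Amplitudes.** Let $\psi(v)=v^{\alpha/2}$, $0<\alpha<2$, and allow arbitrary gaps. Put

$$R=\Big(\frac{\Delta}{\Delta_*}\Big)^2\Big(\frac\Delta\Omega\Big)^\alpha,\qquad
r=\begin{cases}\min\{1,R^{-1/(2+\alpha)}\},&s=2,\\[2pt] \min\{1,R^{-(2-\alpha)/(4+2\alpha)}\},&s\ge3.\end{cases} \qquad [7]$$

Theorem 2 states that the optimal error in probability is of order $r$, with no logarithmic factors.

The reason for two cases is as follows. With two oscillators, the signal and its drift determine both components, so errors are quickly corrected. With three, some exchanges between components alter neither quantity, and misattributed kicks accumulate for a coherence time. Further oscillators affect only the constants.

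**Link to Spectrotemporal Pursuit and Filter Banks.** The function $e^{-a\sqrt x}$ is a mixture of exponentials in $x$. Therefore, given one latent scale per frequency, the first prior of ref. 4 has independent Gaussian increments, and the second has independent hyperbolic increments (Laplace when its smoothing parameter is zero). Their analogues in our model lie on opposite sides of the dichotomy above. The Corollary to Theorem 1 adds that, for inputs of finite variance, the gain is unavailable to any fixed linear filter bank.

**An Algorithm that Attains the Limit.** Shift the frequencies into $[0,\Omega]$. Then

$$dx=(\phi-x)\,dt+dL,\qquad \phi=\sum_ki\omega_kz_k,\qquad L=\sum_kL_k. \qquad [8]$$

For an interval $Q$, let $\kappa_Q$ be the symmetric tent function on $Q$ with integral one. Integration by parts gives

$$D_Q:=\int(\kappa_Q-\kappa_Q')\,dY=\int\kappa_Q\phi\,dt+\xi_Q,\qquad \xi_Q=\int\kappa_Q\,dL+\sigma\int(\kappa_Q-\kappa_Q')\,dW. \qquad [9]$$

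Given $\ell\in[\delta,1]$ and an integer $N\ge1$, divide an interval $I$ of length $\ell/N$ into $M$ equal cells $Q$, where $M$ is the least odd integer at least $N\ell/\delta$. Let $m_I$ be the median of the $D_Q$, taken separately for real and imaginary parts.

**Input:** the record, integers $N,N',T$, and a threshold $\theta>0$. Set $\ell=1$.

1. At the times $t_n=-n/N'$ in $[-T,0]$, compute $\hat x_n=N\{Y(t_n)-Y(t_n-1/N)\}$ and $\hat\phi_n=m_{[t_n-1/N,\,t_n]}$.
2. Form $X_n=\hat x_n-\hat x_{n+1}$ and $\Phi_n=\hat\phi_n-\hat\phi_{n+1}$. Discard $n$ if $|X_n|\le\theta$.
3. Assign each remaining $n$ to the $\omega_k$ nearest to $\operatorname{Im}(\Phi_n/X_n)$.

**Output:** $\hat z_k=\sum e^{-\lambda_kt_n}X_n$, summed over the indices assigned to $k$.

## Toy Example Revisited

Replace the single kick by Cauchy input ($\alpha=1$). Comparably spaced oscillators are then separable exactly when $\Delta\gg\mathrm{SNR}^{-1/6}$. At fixed frequencies, the optimal error is of order $\mathrm{SNR}^{-1/9}$ for two oscillators and $\mathrm{SNR}^{-1/18}$ for three or more.

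Now add to a close pair a third oscillator one linewidth away. By Eq. 7, the threshold for separating the three worsens to $\Delta\gg\mathrm{SNR}^{-1/9}$. Some condition on $\Omega/\Delta$ is thus necessary in Eq. 6. The small exponents also show that the gain over the classical limit can require a very high SNR.

## Discussion

**Resolution Is Governed by the Small Jumps.** Up to constants, the threshold in Eq. 4 depends only on the growth of $\psi$ at infinity, which describes the small jumps. Heavy tails alone do not help: adding any fixed Brownian component to a heavy-tailed input restores the classical limit.

**Alternate Approaches and Earlier Work.** For $s$ clustered lines with constant amplitudes, unknown frequencies, and bounded noise $\varepsilon$, the attainable resolution scales as $\varepsilon^{1/(2s-1)}$ (5, 6). That is a different experiment. Here independent kicks expose the oscillators one at a time, which removes $s$ from the exponent.

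Refs. 8 and 9 develop Bayesian denoisers for a single sparse process, and ref. 13 develops a linear filter for stable noise. Ref. 14 gives algorithms for sinusoids with abrupt amplitude changes. Single-channel independent component analysis (15) relies on largely disjoint spectra. We are not aware of an earlier separation threshold, or of matching error rates, for overlapping components of the present kind.

Several tools are borrowed. The fast estimation of a constant drift from noiseless samples of a stable process, and the use of medians for it, appear in refs. 16 and 17. Our stable lower bound uses the splitting idea of Nummelin (18) and a perturbative coupling in the manner of Chatterjee (19).

**Future Work.** We have not treated real-valued, sampled, or point-process observations, or the growth of the constants with $s$. For $s\ge3$, the estimator in Theorem 2 uses a combinatorial search in short windows, and we make no claim about its cost. Whether a reweighted smoother attains Eq. 7 remains open.

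## Appendix: Hiding and Measuring the Drift

We first record an identity. Cut time into blocks $B$ with right endpoints $t_B$, and let $B_t$ be the block containing $t$. For $\chi\in L^2$ vanishing near $-\infty$, put $a_B=\int_Be_k(t_B-r)\chi(r)\,dr$. Then

$$e_k*\chi=\sum_Ba_B\,e_k(\cdot-t_B)+\zeta,\qquad \sum_B|a_B|^2\le\int|B_t||\chi|^2,\qquad \int|\zeta|^2\le\int|B_t|^2|\chi|^2. \qquad [10]$$

Indeed, inside each block $\zeta$ is the response to the part of $\chi$ in that block, and Cauchy–Schwarz applies.

Let $L^\circ$ have exponent $\psi/4$ and clock $S^\circ$, and let $W^\circ$ be an independent Brownian motion. For an interval $I$ put

$$\mathcal N_I=e_1*(1_I\,dL^\circ)+2^{-1/2}\sigma1_I\dot W^\circ .$$

Given $S^\circ$, this noise is Gaussian. Write $\|\cdot\|_I$ for its Cameron–Martin norm. A shift by $g$ multiplies its law by $\exp(\hat g-\|g\|_I^2/2)$, where $\hat g$ is real-linear in $g$ and has law $N(0,\|g\|_I^2)$ (20). The total variation distance caused by the shift therefore satisfies $\mathrm{TV}\le\|g\|_I$ and $1-\mathrm{TV}\ge\frac12\exp(-\|g\|_I^2/2)$.

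Divide time into cells of a common length in $[\delta,2\delta]$. A cell is *good* if $S^\circ$ increases on it by at least $c_*/u$. By Eq. 5, $\mathbb E(1-e^{-uS^\circ(Q)})\ge c$. Hence, for a small constant $c_*$, cells are good independently with probability at least $c_*$.

**Lemma 1.** *Let $I$ be $\mathbb R$, or a finite run of cells conditioned on the last being good. There is a weight $w\ge0$, determined by $S^\circ$, with $\mathbb Ew(t)\le C\Delta_*^{-2}$, such that*

$$\|e_1*\chi\|_I^2\le\int w|\chi|^2$$

*for every $\chi\in L^2$ supported in $I$ and vanishing near $-\infty$.*

**Proof.** End a block at every good cell, so that $\mathbb E|B_t|^2\le C\delta^2$, and apply Eq. 10 with $k=1$. On the last cell $Q$ of $B$, shift $dL^\circ$ by $g\,dS^\circ$, where

$$g(r)=a_Be^{-\lambda_1(t_B-r)}/S^\circ(Q).$$

The response equals $a_Be_1(\cdot-t_B)$ after $t_B$ and is at most $C|a_B|$ on $Q$. The squared norm of this shift is at most $C\int|g|^2dS^\circ\le Cu|a_B|^2$.

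The remaining discrepancy is supported in $I$ and has squared $L^2$ norm at most $C\int|B_t|^2|\chi|^2$. Absorb it in the white noise. Thus $w(t)=C(u|B_t|+\sigma^{-2}|B_t|^2)$ works, and Eq. 5 bounds its mean. ∎

**Lemma 2.** *For the cells that define $m_I$,*

$$\mathbb P\big(|\operatorname{med}\xi_Q|>CN^3\Delta_*/\sqrt\ell\big)\le4e^{-cN}.$$

*This remains true if the inputs have any exponent bounded by $\psi$.*

**Proof.** The cell length lies between $\delta/(3N^2)$ and $\delta/N^2$, and the $\xi_Q$ are independent. Let $\bar S$ be the sum of the clocks. Given the clocks, $\xi_Q$ is circular Gaussian with variance at most $C(\bar S(Q)|Q|^{-2}+\sigma^2|Q|^{-3})$.

Because $\mathbb Ee^{-u\bar S(Q)}\ge e^{-s}$, we have $u\bar S(Q)\le s+1$ with probability at least $e^{-s}-e^{-s-1}$. On that event, by Eq. 5, the variance is at most $\tau^2=CN^6\Delta_*^2/\delta$.

With $a=\sqrt{\delta/\ell}\le1$, each of $\pm\operatorname{Re}\xi_Q$ and $\pm\operatorname{Im}\xi_Q$ thus exceeds $a\tau$ with probability at most $\frac12-ca$. Apply Hoeffding's inequality and $Ma^2\ge N$. ∎

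Medians are monotone and commute with translations. Hence, for every complex number $a$,

$$|m_I-a|\le|\operatorname{med}\xi_Q|+\sqrt2\,\sup_I|\phi-a|. \qquad [11]$$

No independence between $\phi$ and the $\xi_Q$ is needed.

## Appendix: The Resolution Law

**Theorem 1.** *Fix $s\ge2$ and $\psi$ in the model of Eq. 2, with $\sigma\le1$ and $\Omega\le1$.*

*(i) Always $\mathcal E\ge c\exp(-C\Delta^2/\Delta_*^2)$.*

*(ii) Along any sequence with $\Omega/\Delta$ bounded and $\Delta/\Delta_*\to\infty$, we have $\mathcal E\to0$. With suitable tuning, the algorithm above achieves this using only data from before time 0.*

**Proof of (i).** Number the oscillators so that $|\omega_2-\omega_1|=\Delta$. From $L_1$ split off independent summands $L^\circ$ and $L_1'$, and from $L_2$ a summand $L_2'$, each with exponent $\psi/4$. Write $W=(W^\circ+W')/\sqrt2$.

Exchanging the increments of $L_1'$ and $L_2'$ on $[-1,0]$ preserves their joint law. It changes $z_2$ by

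$$\tilde z=e_2*\big(1_{[-1,0]}\,d(L_1'-L_2')\big).$$

Since $e_2-e_1=(\lambda_2-\lambda_1)e_1*e_2$, it changes $x$ by $(\lambda_2-\lambda_1)e_1*\tilde z$. The law of $|\tilde z|$ does not depend on the frequencies. So, with probability at least $c$, both $|\tilde z(0)|\ge c$ and $\|\tilde z\|_2\le C$.

Reveal the unordered pair of exchanged paths, the clock $S^\circ$, and all other inputs except $L^\circ$ and $W^\circ$. Two equally likely hypotheses remain. Their values of $z_2(0)$ differ by $\tilde z(0)$, and their observations differ by a shift of $\mathcal N_{\mathbb R}$.

On the event above, Lemma 1 bounds the conditional risk below by $c\exp(-\frac12\Delta^2\int w|\tilde z|^2)$. The weight $w$ is independent of $\tilde z$, so Jensen's inequality gives (i).

**Proof of (ii).** Here $\Delta_*\to0$, so $\sigma\to0$ and the $L_k$ have no Brownian component. We have

$$z_k(t)-z_k(t')=L_k(t)-L_k(t')+\lambda_k\int_{t'}^tz_k,$$

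and $\sup_{[-T-1,0]}|z_k|$ is tight uniformly in the frequencies. Fix $T,\theta,N'$. Let $N\to\infty$ so slowly that $\sigma^2N\to0$ and $N^3\Delta_*/\Delta\to0$. Lemma 2, Eq. 11, and $\Omega=O(\Delta)$ give

$$\hat x_n=x(t_n)+o_P(1),\qquad \hat\phi_n=\phi(t_n)+o_P(\Delta).$$

Next let $N'\to\infty$. The $L_k$ are right-continuous with left limits and have no common jumps. Almost surely no jump has modulus exactly $\theta$, because jumps are conditionally Gaussian.

Therefore, with probability tending to one, the retained intervals are exactly those containing a jump $J$ with $|J|>\theta$. If that jump belongs to $L_k$, then $X_n=J+o_P(1)$ and $\Phi_n=i\omega_kJ+o_P(\Delta)$, so it is assigned correctly.

In this limit, $\hat z_k$ recovers the contribution to $z_k(0)$ of all jumps in $(-T,0]$ larger than $\theta$. If $\nu$ is the Lévy measure of $L_k$, the smaller jumps contribute variance at most $\int_{|J|\le\theta}|J|^2\nu(dJ)$. The earlier past contributes $e^{-T}|z_k(-T)|$ in modulus. Let $\theta\to0$ and $T\to\infty$, and take a diagonal sequence. ∎

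**Corollary.** *Suppose that $\psi'(0)<\infty$. Every linear estimator has total mean squared error at least $c$, at every SNR. Under the conditions of Theorem 1(ii), the minimum mean squared error tends to zero.*

**Proof.** The error of a linear estimator depends only on covariances. These agree with those of the Gaussian model with exponent $\psi'(0)v$, for which $\Delta_*$ is constant. Apply (i) to that model.

For the second claim, $|z_k(0)|^2$ has a fixed integrable law. Truncate the estimator in (ii) at a sufficiently slowly growing level. ∎

## Appendix: Optimal Error for Stable Amplitudes

**Theorem 2.** *Let $\psi(v)=v^{\alpha/2}$ with $0<\alpha<2$, let $s\ge2$, $\sigma\le1$, and $0<\Delta\le\Omega\le1$, and define $r$ by Eq. 7.*

*(i) For every $\varepsilon>0$, some estimator satisfies $\mathbb P(\max_k|\hat z_k-z_k(0)|>C_\varepsilon r)\le\varepsilon$.*

*(ii) Every estimator satisfies $\mathbb P(\max_k|\hat z_k-z_k(0)|>cr)\ge1/4$.*

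*The constants depend only on $s$ and $\alpha$, and in (i) on $\varepsilon$.*

It suffices to treat large $R$. For bounded $R$, the zero estimator gives (i). Part (ii) then follows by decreasing $\sigma$, which makes the data more informative.

Put

$$h=(\Delta_*/\Omega)^{2/(2+\alpha)},\qquad \ell=h^\alpha,\qquad H=h\Omega/\Delta=R^{-1/(2+\alpha)}.$$

Then $r=H=h$ for $s=2$, and $r=H^{1-\alpha/2}$ for $s\ge3$. From $\delta=\sigma^{2\alpha/(2+\alpha)}$ and $\Delta_*=\sigma/\delta$ we obtain

$$h\le H\le1,\qquad \delta\le\ell\le1,\qquad \Delta_*=\Omega h\sqrt\ell,\qquad \sigma\le h\ell^{3/2}. \qquad [12]$$

The Lévy measure of $L_k$ is $\nu(dJ)=c_\alpha|J|^{-2-\alpha}dJ$.

### Proof of (i) for two oscillators

Take $\omega_1=0$, $\omega_2=\Delta$, and $I=[-\ell/N,0]$, with $N\ge8$ fixed and large in terms of $\varepsilon$. By scaling and Lévy's maximal inequality,

$$\sup_I|z_k(t)-e^{\lambda_kt}z_k(0)|=O_P(h).$$

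Let $m(a)$ be $m_I$ computed after subtracting $ae^{\lambda_2t}$ from the signal. Lemma 2 and Eqs. 11 and 12 give $|m(z_2(0))|\le C_\varepsilon\Delta h$ with probability at least $1-\varepsilon/2$. Since $|e^{\lambda_2t}-1|\le1/4$ on $I$, we also have $|m(a)-m(a')|\ge\Delta|a-a'|/2$.

A minimizer $\hat z_2$ of $|m|$ therefore has error at most $C_\varepsilon h$. The estimate

$$\hat z_1=|I|^{-1}\int_Ie^t\,(dY-\hat z_2e^{\lambda_2t}dt)$$

has error of the same order, because $\sigma/\sqrt\ell\le h$.

### Proof of (i) for three or more oscillators

*Step 1: A local fit.* Shift the frequencies into $[0,\Omega]$. Measure time in units of $\ell$ and amplitudes in units of $h$. The inputs keep their law, $\lambda_k$ becomes $\mu_k=\ell\lambda_k$, and the noise level becomes $\sigma'\le\ell$. Put $\vartheta_k=\omega_k/\Omega$ and $d=\ell^{3/2}$. Let $\bar m_I$ denote the original median divided by $i\Omega h$. It measures $b=\sum\vartheta_kz_k$, and the bound of Lemma 2 becomes $CN^3$.

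On $G=[0,3]$ we estimate the innovation

$$U_k=\int_{(1,2]}e^{\mu_k(2-t)}dL_k.$$

A *configuration* $\gamma$ consists of an initial state and finitely many jumps, each with a time, a size, and a label in $\{1,\dots,s\}$. The times must be at distance at least $d$ from each other and from the integers. The configuration generates a signal $x^\gamma$, a drift $b^\gamma$, and innovations $U_k^\gamma$. Its *level* is the least positive integer $A$, or infinity if there is none, such that:

- **(a)** $\gamma$ has at most $A$ jumps.
- **(b)** $|\int_I(dY-x^\gamma dt)|\le A\max(|I|,d)$ for all intervals $I\subset G$.
- **(c)** After $x^\gamma$ is subtracted from the signal, $|\bar m_I|\le N^4$ for all $N\ge A$ and all $I=[j/N,(j+1)/N]\subset G$.

Let $\hat U_k$ be the innovation of a configuration of least level, or zero if no level is finite. For a given number of jumps and given labels the constraints are closed, so a measurable choice exists.

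Before choosing, subtract from the data its least-squares fit in $\mathcal V=\operatorname{span}\{e^{\mu_kt}\}$. This changes only the initial states of the minimizers. It makes $\hat U_k$ a function of the increments of the inputs and of $W$ on $G$. Finally, replace $\hat U_k(Y)$ by $\frac12\{\hat U_k(Y)-\hat U_k(-Y)\}$. This is odd in the data and is an average over two minimizers.

Call a jump of $L_k$ *large* if the corresponding jump of its clock exceeds 1. Large jumps form a Poisson process of constant rate. Their sizes are independent, with density at most $C|J|^{-2-\alpha}$. The rest of $L_k$ is independent of them and has all moments.

Let $n$ be the number of large jumps in $G$, and let $\mathcal G$ be the event that their times obey the spacing rule. Then $\mathbb P(\mathcal G^c)\le Cd$. On $\mathcal G$, these jumps and the true initial state form a configuration $\gamma^*$.

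Its level is $A=\max(n,A_0)$, where $A_0$ is independent of the large jumps and has uniformly bounded moments of every order. For (b), this follows from Doob's inequality, the Hölder-$1/3$ norm of $W$, and $\sigma'd^{-2/3}\le1$. For (c), it follows from Lemma 2, Eq. 11, and a union bound.

In Steps 2 and 3 we work on $\mathcal G$, and $\gamma$ is any configuration of level at most $A$.

*Step 2: Matching the jumps.* Every $g\in\mathcal V$ has two properties, for intervals $P\subset P'\subset G$:

- **(F1)** On some subinterval of $P$ of length $c|P|$, one of $\pm\operatorname{Re}g,\pm\operatorname{Im}g$ is at least $\frac12\sup_P|g|$.
- **(F2)** $\sup_{P'}|g|\le C(|P'|/|P|)^s\sup_P|g|$.

To see this, rescale either interval to unit length. Then $g$ solves a monic linear differential equation of order $s$ with bounded constant coefficients. By compactness, $\sup|g|$ is uniformly equivalent to the norm of the Cauchy data at any point, and it controls $\sup|g'|$. Both properties follow.

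Cut $G$ into pieces at the integers and at the jumps of both configurations. On each piece $P$, the difference $g=x^\gamma-x^{\gamma^*}$ belongs to $\mathcal V$. By (b) and (F1),

$$\sup_P|g|\le CA\max(1,d/|P|).$$

Call a piece *short* if its length is below $d/2$, counting coincident jumps as a piece of length zero. A short piece joins one jump of each configuration, and we pair these two jumps. No two short pieces are adjacent.

An unpaired jump lies between pieces on which $|g|\le CA$, so its size is at most $CA$.

Consider a pair of sizes $J,J'$ at times $\tau\le\tau'$. By (F2), the continuation of $g$ from the preceding piece is at most $CA$ on $[\tau,\tau']$. The bound on the short piece then gives $|J|(\tau'-\tau)\le CA$. The bound on the following piece gives $|J-J'|\le CA$.

Write $(\tau_j,J_j,k_j)$ for the jumps of $\gamma^*$. Let $k_j'$ be the label of the partner of jump $j$, with $k'_j=k_j$ if it has none. Paired jumps lie between the same integers, so

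$$|U_k^\gamma-U_k^{\gamma^*}|\le CA^2+\sum_{\tau_j\in(1,2]}|J_j|\,1\{k_j'\ne k_j\}. \qquad [13]$$

*Step 3: Wrong labels require a coincidence.* Let $P_0$ and $P_2$ be the longest pieces in $[0,1]$ and $[2,3]$. Neither is short, and each has length at least $1/(2A+1)$.

On either piece, $\tilde b=b^\gamma-b^{\gamma^*}$ belongs to $\mathcal V$. The subinterval supplied by (F1) contains a grid interval from (c) with $A\le N\le CA$. On its cells, the statistics of the two residuals differ by the averages $\int\kappa_Q\tilde b$. Monotonicity of the median therefore gives $|\tilde b|\le CA^4$ on $P_0$ and on $P_2$.

By (F2), the continuation of $\tilde b$ from $P_0$ is at most $CA^{4+s}$ on $G$. Choose an interior point $t$ of $P_2$ on the grid $(2A+2)^{-1}\mathbb Z$. Evaluating $\tilde b(t)$ and using Step 2, we get

$$\Big|\sum_jJ_j\big(\vartheta_{k_j'}e^{\mu_{k_j'}(t-\tau_j)}-\vartheta_{k_j}e^{\mu_{k_j}(t-\tau_j)}\big)\Big|\le CA^{4+s}, \qquad [14]$$

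where the sum runs over the true jumps between $P_0$ and $P_2$. If $k_j'\ne k_j$, the coefficient of $J_j$ has modulus at least $e^{-3}\Delta/\Omega$, because all the exponentials have the same damping.

Condition on $A_0$, the true times and labels, and every size except $J_j$. There are at most $CAs^n$ choices for $t$ and the labels in Eq. 14; an omitted term is represented by $k'=k$. Thus, whatever $\gamma$ is, a wrong label for a jump $j$ in $(1,2]$ forces $J_j$ into one of at most $CAs^n$ fixed discs of radius $CA^{4+s}\Omega/\Delta$.

The integral of $|J|^{-\alpha}$ over any disc of radius $a$ is at most $Ca^{2-\alpha}$. Apply this and Cauchy–Schwarz to Eq. 13, and use the moments of $A$ and the exponential moments of $n$. The jumps that are not large add bounded variance. We conclude that

$$\mathbb E\big[|\hat U_k-U_k|^2;\mathcal G\big]\le C(\Omega/\Delta)^{2-\alpha}. \qquad [15]$$

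Moreover, $(\hat U_k-U_k)1_{\mathcal G}$ has mean zero, since it changes sign when all inputs and $W$ do.

*Step 4: Summation.* Return to the original units. Let $\hat U_{k,j}$ be the estimate for the window ending at $-j\ell$, and put

$$\hat z_k=\sum_{0\le j\ell\le\log(1/h)}e^{\lambda_kj\ell}\,\hat U_{k,j}.$$

The omitted past is $O_P(h)$. The probability that some event $\mathcal G$ fails is at most $C\sqrt\ell\,(1+\log(1/h))$, which tends to zero as $R\to\infty$.

The errors, each multiplied by its own $1_{\mathcal G}$, are centered and are independent for windows at least three apart. By Eq. 15, their weighted sum has variance at most

$$Ch^2(\Omega/\Delta)^{2-\alpha}/\ell=CH^{2-\alpha}.$$

Chebyshev's inequality proves (i). ∎

### Proof of (ii)

Renumber and demodulate so that $\omega_1=0$ and $|\omega_2|=\Delta$. If $s\ge3$, we can also arrange that $|\omega_3|\ge\Omega/2$, and we put $f=3$. If $s=2$, put $f=2$.

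Use windows $I_n=(t_{n-1},t_n]$ with $t_n=n\ell$, each divided into $\lfloor\ell/\delta\rfloor$ cells. From $L_1$ and $W$, split off two independent copies of the noise in Lemma 1. The *local* copy is $\sum_n\mathcal N_{I_n}$, and the *global* copy is $\mathcal N_{\mathbb R}$.

*Step 1: Jumps with hidden labels.* By Poisson thinning, single out two families of jumps from the remaining inputs.

- **Small jumps** in $I_n$ have sizes $hK_je^{-\lambda_f(t_n-\tau_j)}$. The points $((t_n-\tau_j)/\ell,K_j)$ are Poisson with intensity $c|K|^{-2-\alpha/2}$ on $[0,1]\times\{|K|\le1\}$. A fair coin $\beta_j\in\{0,1\}$ sends each jump to oscillator 1 or $f$, respectively.
- **Marks** are used only when $s\ge3$, and only in the windows contained in $[-1,0]$. They have sizes $c_1HKe^{\lambda_2\tau}$. The points $(\tau,K)$ are Poisson with intensity $cH^{-\alpha}$, where $1\le\operatorname{Re}K\le2$ and $0\le\operatorname{Im}K\le1$. A fair coin sends each mark to oscillator 1 or 2, respectively.

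For small $c$, these intensities fit under the available Lévy measures, uniformly in $c_1\le1$. Indeed, in the coordinate $K=J/a$, the density of $\nu$ is $c_\alpha|a|^{-\alpha}|K|^{-2-\alpha}$. Also $\mathbb E\sum_j|K_j|\le C$ in each window.

Let $U_n=\sum_j\beta_jK_j$, summed over the small jumps in $I_n$. Given their sizes, its characteristic function has modulus $\prod_j|\cos(\langle\xi,K_j\rangle/2)|$. The mean of this product is at most $\exp(-c|\xi|^{\alpha/2})$ for $|\xi|\ge1$. Hence $U_n$ almost surely has a continuous conditional density.

It follows that there is a constant $0<c_0\le1$ such that, with probability at least $3/4$, this density is at least $c_0$ on a disc of radius $c_0$. Call its center $u_n$, and set $c_1=c_0/28$.

Put $q_k=e_k-e_1=i\omega_k\,e_1*e_k$. Moving a jump $J$ at $\tau\in I_n$ from oscillator 1 to oscillator $k$ changes $x$ by

$$Je^{\lambda_k(t_n-\tau)}q_k(\cdot-t_n)+e_1*\chi,\qquad \chi=i\omega_kJe_k(\cdot-\tau)1_{[\tau,t_n)}. \qquad [16]$$

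Write $g_j=e_1*\chi$ for the second term. By Eq. 12, $\|\chi\|_2\le C\Delta_*|K_j|$ for a small jump, and $\|\chi\|_2\le C\Delta_*$ for a mark.

*Step 2: Erasing the local evidence.* Call a window *eligible* if it has at most one mark, its last cell is good for the local noise, the density condition holds, and $\sum_j\|g_j\|_{I_n}\le C_0$. Choose $C_0$ large. By Lemma 1 and Markov's inequality, a window with zero marks, or with one, is eligible with conditional probability at least $c$.

Fix the unlabeled jumps and the local clock in an eligible window, and put

$$\Xi_n=\mathcal N_{I_n}+\sum_j\beta_jg_j,$$

including the mark in the sum. For every choice of the coins, the density of $\Xi_n$ relative to $\mathcal N_{I_n}$ is at least

$$\exp\Big(-\sum_j|\hat g_j|-C_0^2/2\Big).$$

This function does not involve the coins. By Jensen's inequality its integral is at least $\exp(-C_0-C_0^2/2)$.

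Let $\epsilon_n$ be the coin of the mark, and let $\tilde J_n$ be its size propagated to $t_n$ by $e_2$. Then $|\tilde J_n|\le7c_1H$. Set $\tilde J_n=0$ if there is no mark. The first terms in Eq. 16 add up to

$$hV_n\,q_f(\cdot-t_n)+\epsilon_n\tilde J_n\,p(\cdot-t_n),$$

where

$$V_n=U_n+\epsilon_n\frac{\tilde J_n\omega_2}{h\omega_f},\qquad p=q_2-\frac{\omega_2}{\omega_f}q_f=i\omega_2(\lambda_2-\lambda_f)\,e_1*e_f*e_2. \qquad [17]$$

Since $|V_n-U_n|\le14c_1=c_0/2$, the density of $V_n$ is at least $c_0$ on the disc of radius $c_0/2$ about $u_n$, for either value of $\epsilon_n$. Fix a probability density $\pi$ on the centered disc of that radius whose square root is smooth and compactly supported.

The two lower bounds show that the law of $(\epsilon_n,V_n,\Xi_n)$ dominates $c_2$ times a product law, for a constant $c_2>0$. Under this product law, $\epsilon_n$ is fair and $V_n$ has density $\pi(\cdot-u_n)$. We may therefore generate the triple as a mixture. With probability $c_2$ it is drawn from the product law, and we then call the window *free*.

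Windows are free independently, each with probability at least $c$. Reveal to the estimator:

- the unlabeled jumps, both clocks, and all inputs not singled out above;
- the list of free windows and every $\Xi_n$;
- the triples in the other eligible windows, and all coins in ineligible windows.

Given this information, the hidden variables $\epsilon_n,V_n$ of the free windows are independent. Up to known terms, the data are

$$\sum_{n\ \mathrm{free}}\big\{hV_nq_f(\cdot-t_n)+\epsilon_n\tilde J_np(\cdot-t_n)\big\}+\mathcal N_{\mathbb R}. \qquad [18]$$

The target $Z=z_2(0)$ is a known function of the hidden variables.

*Step 3: A coupling bound.* Change $\epsilon$ to $\epsilon'$ at random, and change $V_n$ to $V_n'=V_n+v_n$. Here $v$ depends only on $\epsilon,\epsilon'$, and the revealed information. Suppose that the mean in Eq. 18 changes by $e_1*\zeta$, and put

$$\Gamma=\sum_n|v_n|^2+\int w|\zeta|^2,$$

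where $w$ belongs to the global noise.

The squared Hellinger distance between $\pi$ and its shift by $v$ is at most $C|v|^2$. Condition on $(\epsilon,\epsilon')$ and apply this fact and Lemma 1. Jointly with the revealed information, the laws of $(\epsilon',V',Y)$ and $(\epsilon,V,Y)$ then differ in total variation by at most

$$\mathcal D=\mathbb E\,\mathrm{TV}(\epsilon,\epsilon')+C\sqrt{\mathbb E\Gamma},$$

where the first term compares the conditional laws of the coins. If $Z'$ is the changed target, every estimator $\hat Z$ satisfies

$$2\,\mathbb P(|\hat Z-Z|\le a)\le1+\mathbb P(|Z-Z'|\le2a)+\mathcal D. \qquad [19]$$

It remains to make each of the last two terms at most $1/4$ with $a=cr$. Let $\eta$ be a small constant.

*Step 4: Two oscillators.* Let $t_-\le0<t_+$ be the consecutive right endpoints of free windows that surround 0. Shift the corresponding variables by $\eta$ and by $-\eta e^{\lambda_2(t_+-t_-)}$. Then

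$$\zeta=i\omega_2h\eta\,e_2(\cdot-t_-)1_{[t_-,t_+)}.$$

Since $\mathbb E(t_+-t_-)\le C\ell$ and $w$ is independent of the windows, Eq. 12 gives $\mathbb E\Gamma\le C\eta^2$. Also $|Z-Z'|=h\eta e^{t_-}$, which exceeds $c\eta h$ with probability at least $3/4$. Eq. 19 applies.

*Step 5: Three or more oscillators.* Let $m$ be the number of free windows with a mark. The mean number of marks per window is $c\ell H^{-\alpha}\le c$. Hence $m$ is binomial with mean at least $cH^{-\alpha}$. Always $m\le1/\ell$.

If $m\ge\eta^{-2}$, change each hidden $\epsilon_n=0$ to 1 independently with probability $\eta/\sqrt m$. Otherwise do nothing. This moves the law of the coins by at most $C\eta$ in total variation.

Let $F$ be the number of changes. Given the revealed information, $\mathbb EF^2\le\eta^2m\le\eta^2/\ell$. Each change increases $\operatorname{Re}Z$ by at least $c_1H$. Thus, with probability tending to one as $R\to\infty$,

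$$|Z-Z'|\ge c_1HF\ge c\eta H^{1-\alpha/2}.$$

By Eq. 17, the changes add $e_1*e_f*\chi$ to the mean, where

$$\chi=i\omega_2(\lambda_2-\lambda_f)\sum_{n\ \mathrm{changed}}\tilde J_ne_2(\cdot-t_n),\qquad |\chi(t)|\le C\Omega^2hFe^{-t}1_{t\ge-1}.$$

Here we used $\Delta H=\Omega h$.

End a block at every free window, so that $\mathbb E|B_t|^2\le C\ell^2$, and apply Eq. 10 to $e_f*\chi$. In the last window of each block $B$, take $v_n=-a_B/(i\omega_fh)$. This cancels the sum in Eq. 10 and leaves the mean change $e_1*\zeta$.

Now average over the global clock and the changed coins, and use $\Delta_*^2=\Omega^2h^2\ell$:

$$\mathbb E\Gamma\le C\,\frac{\eta^2\Omega^2}{\ell}\int_{-1}^\infty\mathbb E\Big(|B_t|+\frac{|B_t|^2}{\ell}\Big)e^{-2t}\,dt\le C\eta^2.$$

Choose $\eta$ small and then $R$ large. Eq. 19 proves (ii). ∎

## References

1. Gabor D (1946) Theory of communication. *J Inst Electr Eng* 93(26):429–457.
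2. Daubechies I, Lu J, Wu HT (2011) Synchrosqueezed wavelet transforms: An empirical mode decomposition-like tool. *Appl Comput Harmon Anal* 30(2):243–261.
3. Rilling G, Flandrin P (2008) One or two frequencies? The empirical mode decomposition answers. *IEEE Trans Signal Process* 56(1):85–95.
4. Ba D, Babadi B, Purdon PL, Brown EN (2014) Robust spectrotemporal decomposition by iteratively reweighted least squares. *Proc Natl Acad Sci USA* 111(50):E5336–E5345.
5. Donoho DL (1992) Superresolution via sparsity constraints. *SIAM J Math Anal* 23(5):1309–1331.
6. Batenkov D, Goldman G, Yomdin Y (2021) Super-resolution of near-colliding point sources. *Inf Inference* 10(2):515–572.
7. Unser M, Tafti PD (2014) *An Introduction to Sparse Stochastic Processes* (Cambridge Univ Press, Cambridge, UK).
8. Amini A, Kamilov US, Bostan E, Unser M (2013) Bayesian estimation for continuous-time sparse stochastic processes. *IEEE Trans Signal Process* 61(4):907–920.
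9. Kamilov US, Pad P, Amini A, Unser M (2013) MMSE estimation of sparse Lévy processes. *IEEE Trans Signal Process* 61(1):137–147.
10. Sato K (1999) *Lévy Processes and Infinitely Divisible Distributions* (Cambridge Univ Press, Cambridge, UK).
11. Matsuda T, Komaki F (2017) Time series decomposition into oscillation components and phase estimation. *Neural Comput* 29(2):332–367.
12. Barndorff-Nielsen O, Halgreen C (1977) Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. *Z Wahrsch Verw Gebiete* 38:309–311.
13. Sornette D, Ide K (2001) The Kalman–Lévy filter. *Physica D* 151:142–174.
14. Ding Y, Selesnick IW (2013) Sparse frequency analysis with sparse-derivative instantaneous amplitude and phase functions. arXiv:1302.6523.
15. Davies ME, James CJ (2007) Source separation using single channel ICA. *Signal Process* 87(8):1819–1832.
16. Aït-Sahalia Y, Jacod J (2008) Fisher's information for discretely sampled Lévy processes. *Econometrica* 76(4):727–761.
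17. Masuda H (2009) Joint estimation of discretely observed stable Lévy processes with symmetric Lévy density. *J Japan Statist Soc* 39(1):49–75.
18. Nummelin E (1978) A splitting technique for Harris recurrent Markov chains. *Z Wahrsch Verw Gebiete* 43:309–318.
19. Chatterjee S (2019) A general method for lower bounds on fluctuations of random variables. *Ann Probab* 47(4):2140–2171.
20. Bogachev VI (1998) *Gaussian Measures* (American Mathematical Society, Providence, RI).
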